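# Supinf problems whose generic perturbations have large solution sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider supinf problems of finite value in which the leader's space is complete metric and the follower's space is compact metric. The objective is upper semicontinuous, and lower semicontinuous in the follower's variable. The constraint mapping is lower semicontinuous with nonempty closed images. We determine how large the solution set can be after a generic continuous perturbation.

For every $\varepsilon\in(0,1)$ there is an unconstrained problem on the unit square, with objective values in $[-\infty,0]$, such that no continuous perturbation is well-posed and the optimal responses of a generic perturbation have measure at least $1-\varepsilon$. A submeasure can take the place of Lebesgue measure in the last assertion, for every $\varepsilon$, if and only if it is exhaustive. Without constraints, the generic solution set is always zero-dimensional. With constraints in $[0,1]^d$, $d\ge2$, its largest possible dimension is $d-1$, and this is attained with the zero objective.

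Mathematics Subject Classification (2020): 90C47, 49K40, 54E52, 28A12

Keywords: Constrained supinf problem, Generic variational principle, Well-posedness, Generic non-uniqueness, Exhaustive submeasure.

## 1 Introduction

The subject of this article is the solution set of the problem

$$(P)\qquad \sup_{x\in X}\inf_{y\in Kx}f(x,y),$$

where $f:X\times Y\to[-\infty,+\infty]$ and $K:X\rightrightarrows Y$. Throughout, $X$ is a nonempty complete metric space and $Y$ is a nonempty compact metric space. One may think of a leader who picks $x$ and a follower who answers with the point of $Kx$ that is worst for the leader.

Put $v(x)=\inf_{y\in Kx}f(x,y)$. A pair $(x,y)$ is a *solution* if $y\in Kx$ and $f(x,y)=v(x)=\sup_Xv$. We then call $y$ an *optimal response*. The problem is *unconstrained* if $Kx=Y$ for all $x$.

We use the two notions of well-posedness of Kenderov and Lucchetti [7]. The problem is *sup-well-posed* if all maximizing sequences of $v$ converge to one maximizer, the *sup-solution*. A sequence $(x_n,y_n)$ with $y_n\in Kx_n$ is *optimizing* if both $v(x_n)$ and $f(x_n,y_n)$ tend to $\sup_Xv$. The problem is *well-posed* if all optimizing sequences converge to one solution.

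Gaumont, Kamburova and Revalski [3] studied $(P)$, in completely regular spaces, under the following hypotheses:

(A1) $f$ is upper semicontinuous on $X\times Y$;

(A2) $K$ is lower semicontinuous and has nonempty closed images;

(A3) $\sup_Xv$ is finite;

(A4) $f(x,\cdot)$ is lower semicontinuous for each $x\in X$.

They proved that adding a suitable arbitrarily small continuous function $q(x)+p(y)$ to $f$ makes the problem solvable and, in metric spaces, sup-well-posed. They also showed that a perturbed problem is well-posed exactly when the solution mapping is single-valued and upper semicontinuous at the perturbation. The unconstrained existence result is due to Kenderov and Revalski [9].

More recently, the authors of [3] proved that a generic perturbation is well-posed when $f$ is continuous and $K$ is compact-valued and both upper and lower semicontinuous [4, Theorems 3.3 and 3.4]. For $f\equiv0$ and perturbations in $C(X\times Y)$ this goes back to [7]. Here *generic* means belonging to a residual set.

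Our aim is to find out what is true under (A1)–(A4) alone. The leader's choice remains generically unique, and generically every optimizing sequence has a subsequence converging to a solution (Theorem 1). The follower's choice, however, can be far from unique. For $Y=[0,1]^d$, $d\ge2$, the table gives the exact bounds on the generic set of optimal responses. The first row is from [4]. The others follow from Theorems 2 and 3 and Corollary 1.

| Assumed besides (A1)–(A4) | Largest dimension | Supremum of the Lebesgue measure |
|---|---|---|
| $f$ and $K$ continuous | $0$ (one point) | $0$ |
| $f$ continuous | $d-1$ | $0$ |
| no constraints | $0$ | $1$, not attained |
| nothing | $d-1$ | $1$, not attained |

So neither of the two additional continuity hypotheses in [4] can be omitted, and their omission has different effects. Moreover, "sup-well-posed" in [3, Proposition 1] cannot be replaced by "well-posed". For an objective taking the value $-\infty$ this can fail even if nonseparable perturbations of arbitrary size are allowed (Corollary 1).

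The main result, Theorem 4, treats an arbitrary compact metric space $Y$. It identifies the submeasures with respect to which generic optimal responses can fill all of $Y$ but an arbitrarily small part. They are exactly the exhaustive ones.

Our examples borrow an idea from the Lelek fan [10]: a semicontinuous object can make jumps of a prescribed kind arbitrarily close to every point. The main difficulty is to arrange enough jumps to answer every perturbation while preserving (A4).

## 2 Preliminaries

All metrics are denoted by $\rho$. For a space $Z$, $C(Z)$ is the Banach space of bounded continuous real functions with the supremum norm.

The perturbation space $\mathcal E$ is either $C(X\times Y)$, or $C(X)\times C(Y)$ with the norm $\|q\|+\|p\|$. In the second case the pair $(q,p)$ acts as the function $q(x)+p(y)$. **Every statement below holds for both choices of $\mathcal E$.** Functions from $C(X)$ and $C(Y)$ are regarded as elements of $\mathcal E$ in the natural way.

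Let $f$ and $K$ satisfy (A1)–(A4). For $u\in\mathcal E$, let $(P_u)$ be the problem with objective $f_u=f+u$. It again satisfies (A1)–(A4). Put

$$v_u(x)=\inf_{y\in Kx}f_u(x,y),\qquad V(u)=\sup_Xv_u,\qquad M(u,\eta)=\{x:v_u(x)>V(u)-\eta\}.$$

Directly from the definitions,

$$|V(u)-V(u')|\le\|u-u'\|,\qquad M(u',\eta)\subset M(u,\eta+2\|u-u'\|).\tag{1}$$

Let $R(u)$ be the set of optimal responses of $(P_u)$. Let $L(u)$ be the set of points $y$ such that $y_n\to y$ for some optimizing sequence $(x_n,y_n)$ of $(P_u)$. Then $R(u)\subset L(u)$, and $L(u)$ is a singleton if $(P_u)$ is well-posed.

If $(P_u)$ is sup-well-posed, we write $x_u$ for its sup-solution. In that case $R(u)$ is nonempty and compact, the solution set is $\{x_u\}\times R(u)$, and each neighbourhood of $x_u$ contains $M(u,\eta)$ for some $\eta>0$.

For an open set $B\subset Y$ put

$$w_{u,B}(x)=\inf\{f_u(x,y):y\in Kx\cap B\},\qquad\text{where }\inf\emptyset=+\infty.$$

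Part (a) of the next lemma is a local form of [3, Lemma 3].

**Lemma 1** *Assume (A1)–(A4).*

(a) *The functions $w_{u,B}$, and in particular $v_u=w_{u,Y}$, are upper semicontinuous.*

(b) *The mapping $L:\mathcal E\rightrightarrows Y$ has closed graph.*

**Proof** (a) If $w_{u,B}(x)<t$, then $f_u(x,y)<t$ for some $y\in Kx\cap B$. By (A1), $f_u<t$ on an open neighbourhood $W\times B'$ of $(x,y)$ with $B'\subset B$. By (A2), $Kx'$ meets $B'$ for all $x'$ near $x$. Hence $w_{u,B}(x')<t$ for all $x'$ near $x$.

(b) We have $y\in L(u)$ if and only if for every $\delta>0$ there are $x\in M(u,\delta)$ and $y'\in Kx$ with $\rho(y,y')<\delta$ and $f_u(x,y')<V(u)+\delta$. By (1), this condition passes to limits in $(u,y)$. ∎

**Lemma 2** *Assume (A1)–(A4), and let $x_0\in M(u,\delta)$, $\delta>0$. Then there is $q\in C(X)$ with $\|q\|\le\delta$ such that $(P_{u+q})$ is sup-well-posed with sup-solution $x_0$.*

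**Proof** Choose $\delta'\in(0,\delta)$ with $x_0\in M(u,\delta')$. We use [8, Lemma 2.1], which is also [3, Lemma 1]: if a proper lower semicontinuous function is bounded below and its value at $x_0$ exceeds its infimum by less than $\delta'$, then adding a suitable continuous function with values in $[0,\delta']$ makes $x_0$ a minimizer. Applied to $-v_u$, it gives $q_0:X\to[0,\delta']$ such that $x_0$ maximizes $v_u-q_0$. Take $q=-q_0-(\delta-\delta')\min\{1,\rho(\cdot,x_0)\}$. ∎

Both of our examples use the following coding of $[0,1]$ by sets of positive integers. For $k\ge1$ let

$$G_k=\bigcup_{j=0}^{3^{k-1}-1}\Big(\frac{3j+1}{3^k},\frac{3j+2}{3^k}\Big),$$

and put $N(x)=\{k:x\in G_k\}$ and $N_n(x)=N(x)\cap\{1,\dots,n\}$.

**Lemma 3** *Let $x\in[0,1]$.*

(a) *If $k\in N(x)$, then $N_k(x')=N_k(x)$ for all $x'$ near $x$.*

(b) *If $1\le n<k$, there is $x'\in[0,1]$ with $|x'-x|\le3^{-n}$ and $N(x')=N_n(x)\cup\{k\}$.*

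**Proof** Every point of $[0,1]$ has a ternary expansion $0.a_1a_2\ldots$ that ends neither in $1000\ldots$ nor in $1222\ldots$. For such an expansion, $N(x)=\{k:a_k=1\}$. The first $k$ digits are constant on each component of $G_k$, which gives (a). For (b), keep the digits $a_1,\dots,a_n$, put $1$ in position $k$ and $2$ in position $k+1$, and put $0$ in all other positions. ∎

By a *submeasure* on $Y$ we mean a function $\nu$ from the open subsets of $Y$ to $[0,\infty)$ which vanishes on $\emptyset$, is monotone and subadditive, and satisfies $\nu(\bigcup_nU_n)=\lim_n\nu(U_n)$ for increasing sequences. Such a function is countably subadditive, and

$$\nu(U)=\sup\{\nu(W):W\text{ open},\ \overline W\subset U\}.\tag{2}$$

It is *exhaustive* if $\nu(U_n)\to0$ for every sequence of pairwise disjoint open sets. Every finite Borel measure is an exhaustive submeasure. The next lemma is proved by a standard disjointification.

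**Lemma 4** *Let $\nu$ be exhaustive. If each point of $Y$ belongs to at most $m$ of the open sets $U_1,U_2,\dots$, then $\nu(U_n)\to0$.*

**Proof** We use induction on $m$. The case $m=1$ is the definition. Suppose that the claim holds for $m-1$ and fails for $m$. After passing to a subsequence, $\nu(U_n)>2\gamma>0$ for all $n$.

For fixed $i$, each point belongs to at most $m-1$ of the sets $U_i\cap U_n$, $n>i$. Hence $\nu(U_i\cap U_n)\to0$. Passing to a further subsequence, we may assume that $\sum_{i<n}\nu(U_i\cap U_n)<\gamma$ for all $n$.

By (2), there are open sets $W_n$ with $\overline{W_n}\subset U_n$ and $\nu(W_n)>2\gamma$. The open sets $W_n\setminus\bigcup_{i<n}\overline{W_i}$ are pairwise disjoint and have submeasure greater than $\gamma$. This is a contradiction. ∎

## 3 Solution sets of generic supinf problems

This section contains the results that hold for all problems satisfying (A1)–(A4). We first show that, generically, the optimal responses are precisely the limits of optimizing sequences. The part of the statement concerning sup-well-posedness is the usual generic principle for one-level problems (cf. [1, 7]).

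**Theorem 1** *Assume (A1)–(A4). There is a residual set $\mathcal G\subset\mathcal E$ such that, for every $u\in\mathcal G$, the problem $(P_u)$ is sup-well-posed and $R(u)=L(u)$. In particular, for $u\in\mathcal G$ every optimizing sequence has a subsequence converging to a solution.*

**Proof** For each $n$, the set of $u$ such that $\operatorname{diam}M(u,\eta)<1/n$ for some $\eta>0$ is open by (1) and dense by Lemma 2. Let $\mathcal G_0$ be the intersection of these sets. For $u\in\mathcal G_0$, every maximizing sequence of $v_u$ is Cauchy. By completeness and Lemma 1(a), $(P_u)$ is sup-well-posed.

Fix a countable base $\mathcal B$ of $Y$. For $B\in\mathcal B$ and $n\ge1$, let $\mathcal O_{B,n}$ consist of those $u$ for which there is $\eta>0$ such that

$$w_{u,B}(x)<V(u)+1/n-\eta\qquad\text{for all }x\in M(u,\eta).$$

This set is open by (1). We claim that

$$L(u)\cap B\ne\emptyset\quad\Longrightarrow\quad u\in\overline{\mathcal O_{B,n}}.\tag{3}$$

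Indeed, let $0<\delta<1/(2n)$. A late term of an optimizing sequence whose second coordinates converge to a point of $B$ gives $x_0\in M(u,\delta)$ with $w_{u,B}(x_0)<v_u(x_0)+\delta$. Take $q$ from Lemma 2 and put $u'=u+q$. Then

$$w_{u',B}(x_0)<v_{u'}(x_0)+\delta<V(u')+1/(2n).$$

By Lemma 1(a), $w_{u',B}<V(u')+1/(2n)$ on a neighbourhood of $x_0=x_{u'}$. This neighbourhood contains $M(u',\eta)$ for some $\eta\in(0,1/(2n))$. Thus $u'\in\mathcal O_{B,n}$ and $\|u'-u\|\le\delta$, which proves (3).

Let $\mathcal G$ be obtained from $\mathcal G_0$ by removing the boundaries of all the sets $\mathcal O_{B,n}$. These boundaries are nowhere dense, so $\mathcal G$ is residual.

Take $u\in\mathcal G$ and $y\in L(u)$. By (3), $u\in\mathcal O_{B,n}$ for all $n$ and all $B\in\mathcal B$ containing $y$. Therefore $w_{u,B}(x_u)\le V(u)$ for all such $B$. Since $Kx_u$ is closed and (A4) holds, we get $y\in Kx_u$ and $f_u(x_u,y)\le V(u)$. So $y\in R(u)$. The last assertion follows from the compactness of $Y$. ∎

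The next proposition is the source of most of our upper bounds. If too many optimal responses persist under perturbation, one can force a violation of (A4).

**Proposition 1** *Assume (A1)–(A4). Let $U_0,U_1,\dots$ be pairwise disjoint open subsets of $Y$, and let $A_m\subset U_m$ be closed. Suppose that $\mathcal D\subset\mathcal E$ consists of sup-well-posed perturbations and that*

$$Kx_u\cap R(u')\cap A_m\ne\emptyset\qquad\text{for all }u,u'\in\mathcal D\text{ and }m\ge0.\tag{4}$$

*Then $\mathcal D$ is nowhere dense.*

**Proof** Suppose not. Then $\overline{\mathcal D}$ contains a closed ball of some radius $3r>0$ centred at a point $u_0\in\mathcal D$. Replacing $f$ by $f+u_0-V(u_0)$, we may assume that $u_0=0$ and $V(0)=0$. Put $\delta=r/4$ and $x_0=x_{u_0}$.

By (4), $R(0)$ meets $U_0$. By Lemma 1(a), there is an open neighbourhood $W_0$ of $x_0$ such that

$$w_{0,U_0}(x)<\delta\qquad\text{for all }x\in W_0.\tag{5}$$

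For $m\ge1$ choose a continuous $\varphi_m:Y\to[0,1]$ that equals $1$ on $A_m$ and whose closed support lies in $U_m$.

We shall construct integers $0=m_0<m_1<\cdots$, perturbations $u_n\in\mathcal D$ with sup-solutions $x_n$, open sets $W_n\ni x_n$, and points $y_n,z_n\in Y$. Writing $p_0=0$ and $p_n=r\sum_{i=1}^n\varphi_{m_i}$, we require for $n\ge1$:

(i) $v_{p_n}(x_n)\ge-\delta(1-2^{-n})$;

(ii) $\overline{W_n}\subset W_{n-1}$, $\operatorname{diam}W_n<1/n$, and $f(x,y_n)<-2\delta$ for all $x\in W_n$;

(iii) $\rho(y_n,z_n)<2/n$ and $f(x_n,z_n)\ge-\delta$.

Note that $0\le p_n\le r$ and that (i) holds for $n=0$.

Suppose that step $n-1$ is complete. Let $D$ be a finite subset of the compact set

$$Z=Kx_{n-1}\setminus\bigcup_{i=1}^{n-1}U_{m_i}$$

such that each point of $Z$ is at distance less than $1/n$ from $D$. Choose $m_n>m_{n-1}$ with $U_{m_n}\cap D=\emptyset$. Then $p_n$ vanishes on a neighbourhood of $D$. By (A2), there is an open neighbourhood $W\subset W_{n-1}$ of $x_{n-1}$ such that

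$$\text{for all }x\in W,\ z\in D\text{ there is }z'\in Kx\text{ with }\rho(z,z')<1/n\text{ and }p_n(z')=0.\tag{6}$$

Choose a continuous $q:X\to[0,2r]$ that vanishes outside $W$ and satisfies $q(x_{n-1})=2r$. Since $\|q+p_n\|\le3r$, there is $u_n\in\mathcal D$ with

$$\|u_n-q-p_n\|<\theta:=2^{-n-1}\delta.$$

The point $x_n$ maximizes $v_{u_n}$, and $p_n\ge p_{n-1}$. Therefore

$$v_{p_n}(x_n)+q(x_n)\ge v_{p_{n-1}}(x_{n-1})+2r-2\theta\ge2r-\delta(1-2^{-n}).$$

As $q\le2r$, this gives (i). As $v_{p_n}\le V(0)+r=r$, it also gives $q(x_n)>0$, so $x_n\in W\subset W_0$. Since $p_n=0$ on $U_0$, it follows from (5) that $v_{p_n}(x_n)<\delta$.

By (4), we can choose $y_n\in Kx_{n-1}\cap R(u_n)\cap A_{m_n}$. This point minimizes $f_{u_n}(x_n,\cdot)$ on $Kx_n$, so

$$f(x_n,y_n)+r=f(x_n,y_n)+p_n(y_n)\le v_{p_n}(x_n)+2\theta<2\delta.$$

Thus $f(x_n,y_n)<-2\delta$, and (A1) provides a neighbourhood $W_n$ of $x_n$ satisfying (ii).

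Finally, $y_n\in Z$. By (6), there is $z_n\in Kx_n$ with $\rho(y_n,z_n)<2/n$ and $p_n(z_n)=0$. Then $f(x_n,z_n)\ge v_{p_n}(x_n)\ge-\delta$, which is (iii). The construction is complete.

By (ii), $x_n$ converges to a point $\bar x\in\bigcap_nW_n$. Along a subsequence, $y_n$ and $z_n$ converge to a common limit $\bar y$. Now (ii) and (A4) give $f(\bar x,\bar y)\le-2\delta$, while (iii) and (A1) give $f(\bar x,\bar y)\ge-\delta$. This is a contradiction. ∎

Below, $\lambda$ is Lebesgue measure and dimension means topological dimension.

**Theorem 2** *Assume (A1)–(A4).*

(a) *If $Y$ has no isolated points, then $R(u)$ is nowhere dense for generic $u$. In particular, if $Y=[0,1]^d$, then generically $\dim R(u)\le d-1$ and $\lambda(R(u))<1$.*

(b) *If the problem is unconstrained, then $R(u)$ is zero-dimensional for generic $u$.*

(c) *If $Y=[0,1]^d$ and $f$ is continuous, then $\lambda(R(u))=0$ for generic $u$.*

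**Proof** (a) Let $B$ be a nonempty member of a countable base of $Y$. It contains points $a_0,a_1,\dots$ with pairwise disjoint open neighbourhoods. Since $R(u)\subset Kx_u$, the set $\{u\in\mathcal G:B\subset R(u)\}$ satisfies (4) with $A_m=\{a_m\}$. So it is nowhere dense. Taking the union over $B$ proves the first assertion. The second follows because a $d$-dimensional subset of $\mathbb R^d$ has interior points [6, Theorem IV 3].

(b) Let $a$ belong to a countable dense subset of $Y$, and let $k\ge1$. Choose $1/k<t_0<t_1<\cdots<2/k$. The spheres $A_m=\{y:\rho(y,a)=t_m\}$ have pairwise disjoint open neighbourhoods. By Proposition 1, the set of $u\in\mathcal G$ for which $R(u)$ meets every $A_m$ is nowhere dense.

Hence, for generic $u$ and all pairs $(a,k)$, some ball with centre $a$ and radius in $(1/k,2/k)$ cuts out a relatively open and closed subset of $R(u)$. These subsets form a base of $R(u)$.

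(c) For $\gamma>0$, the set $\{u:\lambda(L(u))\ge\gamma\}$ is closed, by Lemma 1(b) and Fatou's lemma. It therefore suffices to show that $\lambda(L(u))=0$ for a dense set of $u$.

Given $u$ and $\delta>0$, choose $x_0\in M(u,\delta)$. Let $p_t(y)=ty^1$, where $y^1$ is the first coordinate of $y$, and put

$$E_t=\{y\in Y:f_u(x_0,y)+p_t(y)=v_{u+p_t}(x_0)\}.$$

The right-hand side of the equation is finite. So, for $t\ne t'$, the set $E_t\cap E_{t'}$ lies in a hyperplane. Consequently $\lambda(E_t)=0$ for all but countably many $t$. Fix such a $t$ in $(0,\delta)$.

By (1) and Lemma 2, there is $u'=u+p_t+q$ with $\|q\|\le3\delta$ such that $(P_{u'})$ is sup-well-posed with sup-solution $x_0$. The first coordinates of any optimizing sequence of $(P_{u'})$ tend to $x_0$. By the continuity of $f$, we obtain $L(u')\subset E_t$. ∎

## 4 Supinf problems with large solution sets

We now show that the bounds in Theorem 2 are sharp. By Theorem 1, it is enough to make $L(u)$ large. In the first example the objective is zero, so all the irregularity comes from the constraints.

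**Theorem 3** *Let $X=[0,1]$, $Y=[0,1]^d$ with $d\ge2$, and $f\equiv0$. There is a lower semicontinuous mapping $K:X\rightrightarrows Y$ with nonempty compact images such that:*

(a) *$(P_u)$ fails to be well-posed for all $u$ in an open dense subset of $\mathcal E$;*

(b) *for generic $u$, the set $R(u)$ is the whole level set $\{y\in Y:u(x_u,y)=V(u)\}$, it disconnects $Y$, and it has dimension $d-1$.*

**Proof** Let $(b_k)_{k\ge0}$ be a dense sequence in $Y$, and put

$$Kx=\overline{\{b_0\}\cup\{b_k:k\in N(x)\}}.$$

The mapping $K$ is lower semicontinuous because the sets $G_k$ are open. Thus (A1)–(A4) hold.

Let $u\in\mathcal E$, and let $x_0$ be a maximizer of $v_u$. One exists by compactness and Lemma 1(a). We first show that

$$E:=\{y\in Y:u(x_0,y)=V(u)\}\subset L(u).\tag{7}$$

Given $y\in E$, choose $k_n>n$ with $b_{k_n}\to y$. By Lemma 3(b), there are $x_n\to x_0$ with $N(x_n)=N_n(x_0)\cup\{k_n\}$. The set $Kx_n$ is finite, and

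$$b_{k_n}\in Kx_n\subset Kx_0\cup\{b_{k_n}\}.$$

Since $u(x_n,\cdot)\to u(x_0,\cdot)$ uniformly, we get $u(x_n,b_{k_n})\to V(u)$ and $\liminf v_u(x_n)\ge V(u)$. So $(x_n,b_{k_n})$ is optimizing, and (7) follows. As $E\neq\emptyset$, this argument also shows that every $M(u,\delta)$ contains a point at which $K$ has a finite image.

Let $\mathcal O$ be the set of $u$ for which there are $a,a'\in Y$ and $\eta>0$ such that

$$u(x,a)<V(u)-\eta\quad\text{and}\quad u(x,a')>V(u)+\eta\qquad\text{for all }x\in M(u,\eta).$$

This set is open by (1). To see that it is dense, fix $u$ and $\delta>0$, and take $\hat x\in M(u,\delta)$ with $K\hat x$ finite. Near a minimizer of $u(\hat x,\cdot)$ on $K\hat x$ there are distinct points $a,a'\notin K\hat x$ at which $u(\hat x,\cdot)$ differs from $v_u(\hat x)$ by less than $\delta$.

Choose $p\in C(Y)$ with $\|p\|=\delta$, $p=0$ on $K\hat x$, $p(a)=-\delta$ and $p(a')=\delta$. By (1) and Lemma 2, there is $u'=u+p+q$ with $\|q\|\le3\delta$ which is sup-well-posed with sup-solution $\hat x$. Then

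$$u'(\hat x,a)<V(u')<u'(\hat x,a').$$

The sets $M(u',\eta)$ shrink to $\hat x$ as $\eta\to0$, so $u'\in\mathcal O$. Hence $\mathcal O$ is dense.

For $u\in\mathcal O$, the set $E$ in (7) separates $a$ from $a'$. A set of dimension at most $d-2$ cannot disconnect the cube [6, Theorem IV 4 and its corollaries], so $\dim E\ge d-1\ge1$. Thus $L(u)$ is not a singleton, which proves (a).

If moreover $u\in\mathcal G$, then $E\subset L(u)=R(u)\subset E$. Together with Theorem 2(a), this proves (b). ∎

We turn to the size of $R(u)$ in measure. We would like the objective to drop, near each $x$, to any prescribed continuous function of $y$ lying below $f(x,\cdot)$. Repeating such drops would destroy (A4). The next lemma shows that continuity in $y$ survives if each drop may be refused on a set of small submeasure.

**Lemma 5** *Let $\nu$ be an exhaustive submeasure on $Y$, let $\varepsilon>0$, and let $h_k:Y\to[0,1]$, $k\ge1$, be continuous. There are continuous functions $g_s:Y\to[0,1]$, indexed by the finite sets $s$ of positive integers, with $g_\emptyset\equiv1$ and the following properties.*

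(a) *If $k$ exceeds every element of $s$, $s'=s\cup\{k\}$, and $h=\min\{h_k,g_s\}$, then*
$$h\le g_{s'}\le g_s\qquad\text{and}\qquad\nu(\{g_{s'}>h\})\le\varepsilon.$$

(b) *For every set $S$ of positive integers, the functions $g_{S\cap\{1,\dots,n\}}$ converge uniformly as $n\to\infty$.*

**Proof** Together with $g_s$ we construct continuous functions $c_{s,j}:Y\to[0,1]$, $j\ge1$, such that

$$c_{s,j}-2^{-j}\le g_s\le c_{s,j}.\tag{8}$$

Start with $g_\emptyset=c_{\emptyset,j}\equiv1$. Suppose that the functions are defined for $s$, and let $k,s',h$ be as in (a). Put

$$e_0=h,\qquad e_j=\max\{e_{j-1},\,c_{s,j}-2^{-j}\},\qquad D_j=\{e_j>e_{j-1}\}\qquad(j\ge1).$$

The sets $D_j$ are open. By (8), $g_s-2^{-j}\le e_j\le g_s$ for $j\geq1$, so $e_j$ increases to $g_s$. There are two cases.

*Case 1: $\nu(D_j)\le2^{-j}\varepsilon$ for every $j$.* Put $g_{s'}=g_s$ and $c_{s',j}=c_{s,j}$ for all $j$. Then $\{g_{s'}>h\}=\bigcup_jD_j$, so (a) holds.

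*Case 2: there is a least $j$ with $\nu(D_j)>2^{-j}\varepsilon$.* We call this a step of type $j$. Put

$$g_{s'}=e_{j-1},\qquad c_{s',i}=c_{s,i}\quad(i<j),\qquad c_{s',i}=e_{j-1}\quad(i\ge j).$$

Condition (8) for $s'$ is clear when $i\ge j$. When $i<j$, it follows from

$$c_{s,i}-2^{-i}\le e_i\le e_{j-1}\le g_s\le c_{s,i}.$$

Also $\{g_{s'}>h\}=\bigcup_{i<j}D_i$, so (a) holds. Note that in a step of type $j$,

$$c_{s,j}-c_{s',j}>2^{-j}\quad\text{on }D_j.\tag{9}$$

In both cases $c_{s',i}\le c_{s,i}$ for all $i$.

It remains to prove (b) for infinite $S$. Follow the construction along the initial segments $s$ of $S$, and fix $j$. The functions $c_{s,j}$ decrease and take values in $[0,1]$. By (9), each point of $Y$ belongs to at most $2^j$ of the sets $D_j$ that arise in steps of type $j$. All these sets have submeasure greater than $2^{-j}\varepsilon$. By Lemma 4, there are only finitely many steps of type $j$.

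This holds for every $j$, and $c_{s,j}$ changes only in steps of type at most $j$. So each $c_{s,j}$ is eventually independent of $s$. By (8), from then on the functions $g_s$ differ from one another by at most $2^{-j}$. Hence they form a uniformly Cauchy sequence. ∎

We can now prove the main result.

**Theorem 4** *Let $\nu$ be a submeasure on a compact metric space $Y$. The following are equivalent.*

(i) *$\nu$ is exhaustive.*

(ii) *For every $\varepsilon>0$ there is an unconstrained problem with $X=[0,1]$ and $f:X\times Y\to[-\infty,0]$, satisfying (A1)–(A4), such that*
$$\nu(Y\setminus L(u))\le\varepsilon\quad\text{for every }u\in\mathcal E,\qquad\nu(Y\setminus R(u))\le\varepsilon\quad\text{for generic }u\in\mathcal E.$$

(iii) *For every $\varepsilon>0$ there are a complete metric space $X$ and data $f,K$ satisfying (A1)–(A4) such that the set $\{u\in\mathcal G:\nu(Y\setminus R(u))\le\varepsilon\}$ is of the second category. Here $\mathcal G$ is the set from Theorem 1.*

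**Proof** (i)⇒(ii). Choose a sequence $(h_k)$ every tail of which is uniformly dense in the set of continuous functions from $Y$ to $[0,1]$. Take the functions $g_s$ from Lemma 5, and define

$$g(x,y)=\lim_ng_{N_n(x)}(y),\qquad f=\log g,\qquad\text{where }\log0=-\infty.$$

The limit is decreasing. By Lemma 5(b) it is uniform in $y$, so $g(x,\cdot)$ is continuous and (A4) holds. Since $N(0)=\emptyset$, we have $f(0,\cdot)\equiv0$. As $f\le0$, (A3) holds.

To check (A1), let $g(x,y)<t$, where we may assume $t\le1$. Choose $n$ with $g_s(y)<t$ for $s=N_n(x)$. Then $s\ne\emptyset$. Let $k=\max s$. By Lemma 3(a), $N_k(x')=s$ for $x'$ near $x$. Hence $g(x',y')\le g_s(y')<t$ for $(x',y')$ near $(x,y)$.

Now fix an arbitrary $u\in\mathcal E$ and a maximizer $x_0$ of $v_u$. Put

$$H(y)=\exp\big(V(u)-u(x_0,y)\big).$$

This function is continuous and positive. Since $f_u(x_0,\cdot)\ge V(u)$, we have $H\le g(x_0,\cdot)\le1$.

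Choose $k_n>n$ with $h_{k_n}\to H$ uniformly, and put $s_n=N_n(x_0)$. By Lemma 3(b), there are $x_n\to x_0$ with $N(x_n)=s_n\cup\{k_n\}$. Since $g_{s_n}\ge g(x_0,\cdot)\ge H$, the functions

$$H_n=\min\{h_{k_n},g_{s_n}\}$$

also converge uniformly to $H$. As $H$ is bounded away from zero,

$$\log H_n+u(x_n,\cdot)\to V(u)\quad\text{uniformly on }Y.\tag{10}$$

By Lemma 5(a), $g(x_n,\cdot)\ge H_n$, with equality on a closed set $F_n$ satisfying $\nu(Y\setminus F_n)\le\varepsilon$. The inequality and (10) give $v_u(x_n)\to V(u)$. The equality and (10) show that any choice of points $y_n\in F_n$, for $n$ in an infinite set, gives an optimizing sequence $(x_n,y_n)$.

Let $W\subset Y$ be open with $\overline W\cap L(u)=\emptyset$. If $W$ met infinitely many of the sets $F_n$, compactness would give a point of $L(u)$ in $\overline W$. So $W\subset Y\setminus F_n$ for some $n$, and $\nu(W)\le\varepsilon$. Since $L(u)$ is closed, (2) yields $\nu(Y\setminus L(u))\le\varepsilon$. The assertion about $R(u)$ follows from Theorem 1.

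(ii)⇒(iii) follows from Baire's theorem.

(iii)⇒(i). Suppose that $\nu$ is not exhaustive. Then there are $\varepsilon>0$ and pairwise disjoint open sets $U_m$, $m\ge0$, with $\nu(U_m)>2\varepsilon$. By (2), choose open sets $B_m$ with $A_m:=\overline{B_m}\subset U_m$ and $\nu(B_m)>2\varepsilon$.

Let $X,f,K$ be any data satisfying (A1)–(A4), and put

$$\mathcal D=\{u\in\mathcal G:\nu(Y\setminus R(u))\le\varepsilon\}.$$

For $u,u'\in\mathcal D$, the complement of $R(u)\cap R(u')$ has submeasure at most $2\varepsilon$, so it contains no $B_m$. Since $R(u)\subset Kx_u$, condition (4) holds. By Proposition 1, $\mathcal D$ is nowhere dense. Thus (iii) fails for this $\varepsilon$. ∎

**Corollary 1** *Let $X=[0,1]$, $Y=[0,1]^d$ with $d\ge1$, and $0<\varepsilon<1$. There is an unconstrained problem with $f:X\times Y\to[-\infty,0]$, satisfying (A1)–(A4), such that:*

(a) *$(P_u)$ is not well-posed for any $u\in C(X\times Y)$;*

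(b) *for generic $u\in\mathcal E$, the solution set is $\{x_u\}\times R(u)$, where $R(u)$ is compact and zero-dimensional and $\lambda(R(u))\ge1-\varepsilon$.*

**Proof** Apply Theorem 4 with $\nu=\lambda$. The function $f$ constructed there does not depend on the choice of $\mathcal E$. Each $L(u)$ has positive measure, so it is not a singleton, and (a) follows. Part (b) follows from Theorems 1, 2(b) and 4. ∎

In view of [3, Theorems 3 and 4], there is no perturbation of this problem at which the solution mapping is both single-valued and upper semicontinuous.

**Remark 1** For small perturbations the value $-\infty$ is not needed. Replace $f$ in Corollary 1 by $\max\{f,-1\}$, and let $\|u\|<1/2$. The two perturbed objectives differ only at points where both are below $-1/2$, whereas $V(u)\ge v_u(0)>-1/2$. So the two problems have the same solutions and optimizing sequences. Hence a function with values in $[-1,0]$ has both properties in Corollary 1 on the ball $\|u\|<1/2$.

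**Remark 2** For perturbations of unrestricted size, infinite values are needed in Corollary 1(a). Let $f$ be real-valued and satisfy (A1)–(A4). The mapping

$$\Phi(x)=\{(y,t)\in Kx\times[-\infty,+\infty]:t\ge f(x,y)\}$$

is lower semicontinuous with nonempty compact images in a metrizable space. By Fort's theorem [2], such a mapping is upper semicontinuous on a residual set. Let $x_0$ be a point of this set.

Let $y_0$ minimize $f(x_0,\cdot)$ on $Kx_0$, put $p=\rho(\cdot,y_0)$, and use Lemma 2 to make $(P_{p+q})$ sup-well-posed with sup-solution $x_0$. For an optimizing sequence $(x_n,y_n)$, every cluster point $(y,t)$ of $(y_n,f(x_n,y_n))$ lies in $\Phi(x_0)$ and satisfies $t+p(y)=f(x_0,y_0)$. This forces $y=y_0$, so $(P_{p+q})$ is well-posed.

**Remark 3** If $\mathcal M$ is a nonempty family of Borel probability measures on $Y$, then $\nu=\sup_{\mu\in\mathcal M}\mu$ is a submeasure. By Grothendieck's criterion [5], it is exhaustive exactly when $\mathcal M$ is relatively weakly compact in $C(Y)^*$. So Theorem 4 has the following consequence. Generic optimal responses can be made to have mass at least $1-\varepsilon$ for all $\mu\in\mathcal M$ simultaneously, for each $\varepsilon>0$, if and only if $\mathcal M$ is relatively weakly compact. For example, in the square they can occupy nearly all the area, but they cannot occupy nearly all the length of every horizontal section.

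## References

1. Čoban, M.M., Kenderov, P.S. and Revalski, J.P., Generic well-posedness of optimization problems in topological spaces, Mathematika 36, 301–324 (1989).
2. Fort, M.K., Jr., Points of continuity of semi-continuous functions, Publ. Math. Debrecen 2, 100–102 (1951).
3. Gaumont, D., Kamburova, D. and Revalski, J.P., Perturbations of supinf problems with constraints, CRED Working Paper 2019-6 (2019).
4. Gaumont, D., Kamburova, D. and Revalski, J.P., Generic variational principles for supinf problems with constraints, arXiv:2609.28289 (2026).
5. Grothendieck, A., Sur les applications linéaires faiblement compactes d'espaces du type $C(K)$, Canad. J. Math. 5, 129–173 (1953).
6. Hurewicz, W. and Wallman, H., Dimension Theory, Princeton University Press (1941).
7. Kenderov, P. and Lucchetti, R., Generic well-posedness of supinf problems, Bull. Austral. Math. Soc. 54, 5–25 (1996).
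8. Kenderov, P. and Revalski, J.P., Dense existence of solutions of perturbed optimization problems and topological games, C. R. Acad. Bulg. Sci. 63(7), 937–942 (2010).
9. Kenderov, P. and Revalski, J.P., Variational principles for supinf problems, C. R. Acad. Bulg. Sci. 70(12), 1635–1642 (2017).
10. Lelek, A., On plane dendroids and their end points in the classical sense, Fund. Math. 49, 301–319 (1961).
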